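\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\ca}[1]{\mathcal{#1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\adj}{adj}

\title{On Stabilization and Approximate Pole Placement by\\ Integer Feedback Gains: the MIMO Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when static output-feedback gains with integer entries can place, to arbitrary accuracy, the poles of Lebesgue almost every real linear system with $n$ states, $m$ inputs and $p$ outputs. This happens if and only if $n<\min\{m+p,mp\}$. The same inequality is necessary and sufficient for almost every discrete-time system to be stabilizable by an integer gain. When it fails, the Schur stabilizing set of almost every system has finite volume and contains finitely many integer gains. Thus Kimura's bound $n\le m+p-1$, long superseded for real gains, is exact for integer gains when $m,p\ge2$. Continuous time is different: integer gains stabilize a generic system whenever $m,p\le n<mp$. For state feedback with $2\le m\le n$, we show that algebraic independence of the system's entries suffices for approximate pole placement.
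\end{abstract}

\section{Introduction}
\label{sec:intro}
A feedback gain is designed over the real numbers, but a gain stored in fixed-point arithmetic lies on a grid $\delta\Z^{m\times p}$. Since the set of stabilizing gains is open, it meets every sufficiently fine grid, provided that it is nonempty. How fine the grid must be depends on the plant. It is natural to ask whether a grid chosen \emph{in advance}, however coarse, can serve almost every plant. Absorbing $\delta$ into the input matrix, this is a question about integer gains, and about the size and shape of the stabilizing set at infinity.

Our starting point is the work of Bu, Mesbahi and Mesbahi~\cite{BMM}. They observe that the set of Schur stabilizing state-feedback gains, which is bounded for one input, becomes unbounded for several. For Hurwitz stabilizing output-feedback gains, they deduce unboundedness from either of two classical conditions for pole placement: $n\le m+p-1$, due to Kimura~\cite{Kimura} and to Davison and Wang~\cite{DW}, and $n<mp$, due to X.~Wang~\cite{Wang92,Wang96}; see also~\cite{RSW}. For generic plants and real gains, the second condition has displaced the first. It is nearly optimal, since $n\le mp$ is necessary and $n=mp$ need not suffice~\cite{EG,Hao}. Unboundedness, however, does not tell us whether a set has infinite volume, or whether it meets a lattice.

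This paper answers both questions for almost every plant. We show that if
\begin{equation}
\label{eq:threshold}
n<\min\{m+p,\;mp\},
\end{equation}
then for almost every plant the closed-loop characteristic polynomials produced by integer gains are \emph{dense} in the space of real monic polynomials of degree $n$, and the Schur stabilizing set has infinite volume. If \eqref{eq:threshold} fails, then for almost every plant these polynomials form a \emph{discrete} set and the volume is finite. In that case a set of plants of positive measure has no Schur stabilizing integer gain (Theorem~\ref{thm:main}). In the range $m+p\le n<mp$, which begins at $(n,m,p)=(5,2,3)$, three problems therefore separate. Real gains place the poles of a generic plant, and integer gains stabilize it in continuous time (Proposition~\ref{prop:hurwitz}), yet in discrete time integer gains fail on a set of positive measure.

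The effect of rounding a given controller is a classical subject~\cite{GL}, and dynamic controllers with integer coefficients have been studied in encrypted control~\cite{Cheon}. We are not aware of an earlier dimension criterion for static integer gains. The closest results are in number theory and descend from Margulis' proof of the Oppenheim conjecture~\cite{Margulis}. Gorodnik~\cite{Gorodnik} treats the joint values of a linear and a quadratic form at integer points. Ghosh, Gorodnik and Nevo~\cite{GGN} obtain optimal rates of density for generic members of several families of polynomial maps, including a characteristic polynomial map on $3\times3$ matrices. These works rely on a large group of symmetries of the map. We use that idea for state feedback with $2\le m\le n$, where it gives density for every pair $(A,B)$ with algebraically independent entries (Theorem~\ref{thm:state}).

For output feedback we use a second moment argument, in the spirit of Rogers~\cite{Rogers} and of Athreya and Margulis~\cite{AM}. Their variance estimate does not apply here, because changes of input and output coordinates produce only tensor product lattices, a null set among all lattices in $\R^{m\times p}$. Such lattices contain many matrices of low rank, and our main task is to bound the resulting correlations. There is little room to do so, since at $n=m+p-1$ the volume that we construct diverges only logarithmically.

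The rest of the paper has four parts: \S\ref{sec:prelim} fixes notation and describes the pole placement map near infinity; \S\ref{sec:hurwitz} treats Hurwitz stabilizing integer gains; \S\ref{sec:schur} proves the main theorem and its state-feedback refinement; \S\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:prelim}
We write $\ca P_k$ for the real polynomials in $z$ of degree at most $k$, $\ca M_n$ for the monic ones of degree $n$, and $|\cdot|$ for the Euclidean norm of a vector or of a coefficient list. For a matrix $X$, $\|X\|$ is the operator norm and $[X]$ is the product of the singular values. The spectral radius is denoted by $\rho$. Spaces of matrices carry the Frobenius inner product, and ``almost every'' (a.e.) always refers to Lebesgue measure. We write $f\lesssim g$ for $f\le cg$ with a constant $c$, and $f\asymp g$ for $f\lesssim g\lesssim f$.

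A \emph{uniform frame} is a random matrix with orthonormal columns and rotation invariant law. If $X$ is uniformly distributed in $\{X\in\R^{k\times r}:\|X\|\le1\}$, where $r\le k$, then its polar decomposition reads
\begin{equation}
\label{eq:polar}
X=QP,\qquad Q\text{ a uniform frame},\qquad \|P\|\le1 .
\end{equation}

A \emph{plant} is a triple $\Sigma=(A,B,C)\in\R^{n\times n}\times\R^{n\times m}\times\R^{p\times n}$. Its pole placement map is
\[
\chi_\Sigma:\R^{m\times p}\to\ca M_n,\qquad \chi_\Sigma(K)=\det(zI-A+BKC).
\]
As in~\cite{BMM}, $\ca H$ and $\ca S$ denote the sets of gains for which $A-BKC$ is Hurwitz stable and Schur stable, respectively.

Let $G$ be the group of triples $h=(g_1,g_2,F)\in GL_m(\R)\times GL_p(\R)\times\R^{m\times p}$, composed as the affine maps $h(K)=g_1Kg_2+F$. It acts on plants by
\[
\Sigma h=(A-BFC,\;Bg_1,\;g_2C),\qquad\text{so that}\qquad \chi_{\Sigma h}=\chi_\Sigma\circ h .
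\]
Plants in the same orbit are called \emph{equivalent}.

\begin{observation}
\label{obs:fubini}
Let $\ca B$ be a Borel set of plants. If $\{h\in G:\Sigma h\in\ca B\}$ is null for a.e.\ $\Sigma$, then $\ca B$ is null.
\end{observation}
\begin{proof}
By Fubini's theorem there is an $h$ such that $\Sigma h\notin\ca B$ for a.e.\ $\Sigma$, and $\Sigma\mapsto\Sigma h$ is a diffeomorphism.
\end{proof}

Besides Kronecker's approximation theorem and basic facts on semialgebraic sets, we use the following three results. The \emph{height} of a rational subspace $W\subseteq\R^m$ is $H(W)=[P_W]$, where the columns of $P_W$ form a $\Z$-basis of $W\cap\Z^m$.

\begin{theorem}[Schmidt~\cite{Schmidt}]
\label{thm:schmidt}
For $0<r<m$, the number of $r$-dimensional rational subspaces of $\R^m$ of height at most $H$ is $O(H^m)$.
\end{theorem}

\begin{theorem}[Remez inequality~\cite{BG}]
\label{thm:remez}
Let $f$ be a nonzero polynomial of degree at most $d$ and let $\ca D\subset\R^N$ be a convex body. Then $\vol\{x\in\ca D:|f(x)|\le s\sup_{\ca D}|f|\}\le c(N,d)\,s^{1/d}\vol\ca D$ for all $s>0$.
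\end{theorem}

\begin{theorem}[Ratner~\cite{Ratner}; rationality by Shah~\cite{Shah}]
\label{thm:ratner}
Let $G^1$ be the group of real points of a linear algebraic group over $\Q$. Suppose that $G^1$ is connected and that its group $\Gamma$ of integer points is a lattice. If $\{w_s\}$ is a one-parameter unipotent subgroup, then the closure of $\{w_s\}\Gamma$ is $L\Gamma$, where $L\supseteq\{w_s\}$ is a closed connected subgroup whose Lie algebra is defined over $\Q$.
\end{theorem}

\subsection{On feedback gains near infinity}
\label{sec:infinity}
In this subsection we assume that $2\le m,p\le n<mp$. A gain with $t=K_{11}\ne0$ can be written uniquely as
\[
K=t\,uv^\top+\hat S,\qquad u=\begin{pmatrix}1\\a\end{pmatrix},\quad v=\begin{pmatrix}1\\b\end{pmatrix},\quad \hat S=\begin{pmatrix}0&0\\0&S\end{pmatrix}.
\]
We associate with it the matrices
\[
Z=\begin{pmatrix}-1/t&b^\top\\a&S\end{pmatrix},\qquad
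\Lambda(K)=\begin{pmatrix}t&0\\ta&I\end{pmatrix},\qquad
\Pi(K)=\begin{pmatrix}t&tb^\top\\0&I\end{pmatrix},
\]
and use $Z$ as a coordinate for $K$. Block multiplication shows that any two such gains satisfy
\begin{equation}
\label{eq:difference}
K'-K=\Lambda(K)\,(Z'-Z)\,\Pi(K').
\end{equation}
In particular, $dK=|t|^{m+p}\,dZ$. By the formula for a rank-one update of a determinant,
\begin{equation}
\label{eq:psi}
\Psi(Z):=t^{-1}\chi_\Sigma(K)=-Z_{11}\,\chi_\Sigma(\hat S)+v^\top C\adj(zI-A+B\hat SC)Bu .
\end{equation}
Thus $\Psi$ extends to a polynomial map $\R^{m\times p}\to\ca P_n$, and the coefficient of $z^n$ in $\Psi(Z)$ is $-Z_{11}$.

Zeros of $\Psi$ are the dependent compensators of~\cite{Wang96}. Linearizing at such a point is the idea behind the proofs of Wang's theorem in~\cite{LK,RSW,Wang96}. We need a version with more information on the derivative.

Call a plant \emph{decoupled} along a subspace $V\subset\R^n$ of dimension $p-1$ if
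\[
AV\subseteq V,\qquad Be_1\in V,\qquad e_1^\top CV=0 .
\]
Its transfer matrix $T=C(zI-A)^{-1}B$ then has $T_{11}=0$. Let $\beta_1$ and $\gamma_1$ be the characteristic polynomials of $A$ on $V$ and on $\R^n/V$, and define the polynomial vectors
\[
\beta=\beta_1\,(1,-T_{21},\dots,-T_{p1})^\top,\qquad \gamma=\gamma_1\,(1,-T_{12},\dots,-T_{1m})^\top .
\]
Since $C(zI-A+B\hat SC)^{-1}B=T-T\hat ST+O(\|S\|^2)$, expanding \eqref{eq:psi} to first order gives
\begin{equation}
\label{eq:derivative}
\Psi(0)=0,\qquad d\Psi_0(D)=-\gamma^\top D\beta .
\end{equation}
We call a decoupled plant \emph{normal} if
\begin{itemize}
\item[(N1)] $\beta_1,\dots,\beta_p$ form a basis of $\ca P_{p-1}$;
\item[(N2)] the products $\gamma_i\beta_j$ span $\ca P_n$, that is, $\Psi$ is a submersion at $0$;
\item[(N3)] $\gamma_1$ and $\gamma_2$ are coprime;
\item[(N4)] in case $n\ge m+p-2$, the polynomials $\gamma_1,\dots,\gamma_m$ are linearly independent.
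\end{itemize}

\begin{lemma}
\label{lem:normal}
If $2\le m,p\le n<mp$, then every plant outside a proper algebraic subset is equivalent to a normal plant.
\end{lemma}
\begin{proof}
The plants in question form a semialgebraic set, so it suffices to show that they are dense.

Let $(A,B)$ be controllable, with $B$ injective. As $mp>n$, some nonzero input sequence $u_0,\dots,u_{p-1}$ steers $x_{j+1}=Ax_j+Bu_j$ from $x_0=0$ to $x_p=0$. The span $V$ of $x_1,\dots,x_{p-1}$ satisfies $AV\subseteq V+\im B$. It contains $Bu_*\neq0$, where $u_*$ is the first nonzero input. The vectors $(\lambda I-A)^{-1}Bw$, with $\lambda$ real, span $\R^n$, and adjoining any of them to $V$ preserves the inclusion. Hence we may assume that $\dim V=p-1$. Perturb $C$ so that it is injective on $V$. Then $(A-BFC)V\subseteq V$ for some $F$. Choose $g_1$ with first column $u_*$, and $g_2$ with first row annihilating $CV$. The plant $\Sigma h$ is decoupled along $V$.

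The plants decoupled along $V$ form a linear space, on which each of (N1)--(N4) is a Zariski open condition. It remains to see that each can be met. Use the controller canonical form on $V$ and the observer canonical form on $\R^n/V$. Then $\beta_1$ and $\gamma_1$ can be any monic polynomials of degrees $p-1$ and $n-p+1$, and the other entries of $\beta$ and $\gamma$ can be any polynomials of respectively smaller degree. This settles (N1), (N3) and (N4). For (N2), take $\beta$ as in (N1) and $\gamma_i=z^{\max\{0,\,n+1-ip\}}$.
\end{proof}

\section{Properties of Hurwitz Stabilizing Integer Gains}
\label{sec:hurwitz}
In continuous time a closed-loop pole may escape to $-\infty$. We shall see that this makes $\ca H$ thick at infinity, so that Wang's condition suffices for integer gains.

\begin{proposition}
\label{prop:hurwitz}
If $m,p\le n<mp$, then for every plant outside a proper algebraic subset, $\ca H$ contains infinitely many integer gains.
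\end{proposition}
\begin{proof}
The hypothesis forces $m,p\ge2$, so we may assume that $\Sigma h$ is normal for some $h$. Consider first the plant $\Sigma h$. By (N2), there are $\epsilon>0$ and $Z^*$ with $\Psi(Z^*)=\epsilon(z+1)^{n-1}$; necessarily $Z^*_{11}=0$. If $Z$ is close to $Z^*$ and $Z_{11}<0$, then $\Psi(Z)$ has $n-1$ roots near $-1$ and one large negative root. Hence $tuv^\top+\hat S$ is stabilizing for all large $t$ and all $(a,b,S)$ in a nonempty open set $O$.

Fix $(a,b,S)\in O$. For $D$ small and $t\ge1$, the gain $tuv^\top+\hat S+D$ has coordinates $(a,b,S)+O(\|D\|)$, uniformly in $t$. So the stabilizing set of $\Sigma h$ contains a neighborhood of fixed radius of a half-line with direction $uv^\top$. That of $\Sigma$ contains such a neighborhood with direction $g_1uv^\top g_2$. For a.e.\ $(a,b)$, the entries of this matrix are linearly independent over $\Q$. By Kronecker's theorem, every tail of the half-line is then dense modulo $\Z^{m\times p}$.
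\end{proof}

\section{Properties of Schur Stabilizing Integer Gains}
\label{sec:schur}
In discrete time all poles must remain bounded, and the preceding argument is not available. This section establishes the following properties.

\begin{theorem}
\label{thm:main}
Let $n,m,p\ge1$.
\begin{enumerate}
\item Suppose that $n<\min\{m+p,mp\}$. For a.e.\ plant, $\chi_\Sigma(\Z^{m\times p})$ is dense in $\ca M_n$, and $\ca S$ has infinite volume and contains infinitely many integer gains.
\item Suppose that $n\ge\min\{m+p,mp\}$. For a.e.\ plant, the preimage under $\chi_\Sigma$ of every bounded Borel set has finite volume and contains finitely many integer gains; this applies in particular to $\ca S$. Moreover, the plants with $\ca S\cap\Z^{m\times p}=\emptyset$ form a set of positive measure.
\item Suppose that $n,m,p\ge2$ and $n\le m+p-2$, and fix $q\in\ca M_n$. For a.e.\ plant, infinitely many $K\in\Z^{m\times p}$ satisfy $|\chi_\Sigma(K)-q|\le\|K\|^{-1/n}$.
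\end{enumerate}
\end{theorem}

\begin{remark}
Replacing $B$ by $\delta B$ gives the same statements for the grid $\delta\Z^{m\times p}$, up to a constant factor in (c). The null set in (a) cannot be replaced by a proper algebraic subset, since $\chi_\Sigma(\Z^{m\times p})$ is discrete for every rational plant.
\end{remark}

\subsection{Finiteness beyond Kimura's bound}
For $\lambda>0$, let $\ca N_n=\{M\in\R^{n\times n}:\rho(M)\le\lambda\}$. For any matrix $M$, put $w(M)=\det(I+MM^\top)^{1/2}$.

\begin{lemma}
\label{lem:integral}
The integral $J_n=\int_{\ca N_n}w(M)^{-n}\,dM$ is finite.
\end{lemma}
\begin{proof}
The case $n=1$ is clear. For $n=2$, write
\[
M=\begin{pmatrix}\tau+x&y+\xi\\y-\xi&\tau-x\end{pmatrix}.
\]
On $\ca N_2$ we have $|\tau|\le\lambda$ and $|x^2+y^2-\xi^2|\le\lambda^2$. For each $\xi$, the admissible $(x,y)$ have area at most $2\pi\lambda^2$. As $w(M)^2\ge1+\xi^2$, $J_2$ is finite.

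For $n\ge3$, every real matrix has an invariant plane $V$. In an orthonormal basis adapted to $V$ it takes the form
\[
M=\begin{pmatrix}X&Y\\0&M'\end{pmatrix},\qquad X\in\R^{2\times2}.
\]
Apply the area formula to the projection $(V,M)\mapsto M$ from the vector bundle of such pairs over the Grassmannian. Rotating $V$ in the direction $D\in\R^{(n-2)\times2}$ changes the lower left block at the rate $DX-M'D$. The Jacobian is therefore the product of the distances between the eigenvalues of $X$ and those of $M'$, which is bounded on $\ca N_n$. Thus $J_n$ is at most a constant times the integral of $w(M)^{-n}$ over $X\in\ca N_2$, $M'\in\ca N_{n-2}$ and all $Y$. Now
\[
w(M)^2=w(M')^2\det\!\big(I+XX^\top+Y(I+M'^\top M')^{-1}Y^\top\big).
\]
Substituting $Y=(I+XX^\top)^{1/2}\,Y'\,(I+M'^\top M')^{1/2}$ gives $w(M)=w(X)w(Y')w(M')$ and $dY=w(X)^{n-2}w(M')^2\,dY'$. Hence
\[
J_n\lesssim J_2\,J_{n-2}\int_{\R^{2\times(n-2)}}w(Y')^{-n}\,dY' .
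\]
The last integral is the volume of the Grassmannian of planes in $\R^n$, written in its standard chart. The lemma follows by induction.
\end{proof}

\begin{lemma}
\label{lem:finite}
If $n\ge m+p$, then for a.e.\ plant the set $\{K:A-BKC\in\ca N_n\}$ has finite volume and contains finitely many integer gains.
\end{lemma}
\begin{proof}
Let $\mu$ be the sum of Lebesgue measure on $\R^{m\times p}$ and counting measure on $\Z^{m\times p}$. Fix $s>0$ and matrices $B,C$ of full rank. Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of $(\im B)^\perp$ and $\ker C$. Then
\begin{align*}
\int_{\|A\|\le s}\mu\{K:A-BKC\in\ca N_n\}\,dA
&=\int_{\ca N_n}\mu\{K:\|M+BKC\|\le s\}\,dM\\
&\le c(s,B,C)\,\vol\{M\in\ca N_n:\|M^\top Q_1\|\le s,\ \|MQ_2\|\le s\}.
\end{align*}
Indeed, the set of gains in the second integral has bounded diameter, and it is empty unless the last two inequalities hold. It suffices to show that this volume has finite mean when $Q_1,Q_2$ are independent uniform frames.

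Put $N=(I+MM^\top)^{1/2}$. If $\|M^\top Q_1\|\le s$, then $\|NQ_1\|\le1+s$, and so $\|NX\|\le1+s$ for the matrix $X=Q_1P$ of \eqref{eq:polar}. The map $X\mapsto NX$ on $\R^{n\times(n-m)}$ has determinant $w(M)^{n-m}$, so this event has probability $\lesssim w(M)^{-(n-m)}$. Likewise, $\|MQ_2\|\le s$ has probability $\lesssim w(M)^{-(n-p)}$. Since $w\ge1$ and $2n-m-p\ge n$, the mean is $\lesssim J_n$.
\end{proof}

\begin{observation}
\label{obs:miss}
If $\vol\ca S<\infty$ on a set of plants of positive measure, then $\ca S\cap\Z^{m\times p}=\emptyset$ on a set of plants of positive measure.
\end{observation}
\begin{proof}
Scaling $B$, we find a set of plants of positive measure with $\vol\ca S<1$. For each of them, the matrices $F\in[0,1)^{m\times p}$ with $(F+\Z^{m\times p})\cap\ca S=\emptyset$ have measure at least $1-\vol\ca S>0$. By Fubini's theorem, a single $F$ has this property for a set of plants of positive measure. Now apply the diffeomorphism $(A,B,C)\mapsto(A-BFC,B,C)$.
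\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $n\ge m+p$, apply Lemma~\ref{lem:finite} with $\lambda=1,2,\dots$. Otherwise $mp\le n<m+p$, so that, up to transposition, $m=1$ and $p=n$. Then $\chi_\Sigma$ is an affine bijection whenever $(A,B)$ is controllable and $C$ is invertible. The last assertion follows from Observation~\ref{obs:miss}.
\end{proof}

\subsection{Density within Kimura's bound}
The remaining parts of Theorem~\ref{thm:main} will follow from a statement about a single plant.

\begin{proposition}
\label{prop:dense}
Let $2\le m\le p$ and $\ell:=m+p-n\in\{1,2\}$. If $\Sigma$ is normal and $q\in\ca M_n$, then for a.e.\ $h\in G$,
\begin{equation}
\label{eq:liminf}
\liminf_{K\in\Z^{m\times p},\ \|K\|\to\infty}\ \|K\|^{(\ell-1)/n}\,|\chi_{\Sigma h}(K)-q|=0 .
\end{equation}
\end{proposition}

Note that these dimensions satisfy the assumption of \S\ref{sec:infinity}. We shall construct sets $E_R$ of suitable gains, with norm of order $R$ and volume of order one. We then show that their images modulo the lattice equidistribute and do not overlap themselves too much. Implied constants never depend on $R$.

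Fix a small ball $U$ about $Z=0$. Its radius depends only on $\Sigma$ and is specified in the proof of Lemma~\ref{lem:sublevel}. By (N2), we can complete $\Psi$ to local coordinates $(\Psi,\eta)$ centered at $0$, with $\eta\in\R^{mp-n-1}$. Let $Z(\psi,\eta)\in U$ be the inverse map, smooth on $|\psi|,|\eta|\le\eta_0$. Fix $\epsilon>0$. For large $R$, choose $(t,\tilde q,\eta)$ uniformly at random subject to
\begin{equation}
\label{eq:parameters}
R\le t\le2R,\qquad \tilde q\in\ca M_n,\quad|\tilde q-q|\le\epsilon R^{-(\ell-1)/n},\qquad|\eta|\le\eta_0 .
\end{equation}
Let $K_R$ be the gain with coordinate $Z(\tilde q/t,\eta)$. By \eqref{eq:psi}, its $(1,1)$ entry is $t$ and $\chi_\Sigma(K_R)=\tilde q$. Denote the range of $K_R$ by $E_R$, and the corresponding set of coordinates by $\ca Z_R\subseteq U$.

The set \eqref{eq:parameters} has volume $\asymp R^{2-\ell}$. The map $(t,\tilde q,\eta)\mapsto K_R$ is injective, with Jacobian $\asymp t^{m+p}\,t^{-n-2}=t^{\ell-2}$. Consequently,
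\begin{equation}
\label{eq:unit}
\vol E_R\asymp1,\qquad K_R\text{ has a density }f_R\asymp\mathbf 1_{E_R},
\end{equation}
and the law of the coordinate of $K_R$ is comparable to the uniform law on $\ca Z_R$.

We first bound the slices of $\ca Z_R$ in directions of low rank. For $Q\in\R^{m\times r}$ with orthonormal columns, let
\[
\zeta(Z,Q)=\vol\{Y\in\R^{r\times p}:Z+QY\in\ca Z_R\}.
\]
Let $\bar\zeta_r$ be its mean when $Z$ is uniform in $\ca Z_R$ and $Q$ is an independent uniform frame.

\begin{lemma}
\label{lem:sublevel}
Let $1\le r<m$ and $k=p+r-1$. Then $\bar\zeta_r\lesssim R^{-k}$. If $\ell=2$ or $r\ge2$, then $\bar\zeta_r\lesssim R^{-k-c}$ for some $c>0$.
\end{lemma}
\begin{proof}
We use the following elementary fact. Let $\Phi$ be a $C^1$ map on a convex subset of $\R^N$ of diameter at most $d$. Suppose that $d\Phi$ stays within $s/2$ of a linear map whose $j$th singular value is at least $s$. Then
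\begin{equation}
\label{eq:expand}
\vol\Phi^{-1}(\text{a ball of radius }\delta)\lesssim(\delta/s)^j\,d^{N-j}.
\end{equation}
Indeed, $|\Phi(Y)-\Phi(Y')|\ge(s/2)|Y-Y'|$ whenever $Y-Y'$ lies in the span of the first $j$ right singular vectors, and Fubini's theorem applies.

By \eqref{eq:derivative}, (N1) and (N4), the image of $Y\mapsto d\Psi_0(QY)$ is spanned by the products of $\ca P_{p-1}$ with an $r$-dimensional space of polynomials. That space contains polynomials of $r$ distinct degrees, so the products have at least $p+r-1=k$ distinct degrees. The rank is thus at least $k$ for \emph{every} $Q$. By compactness, the $k$th singular value is bounded below by some $s_0>0$. Take $U$ so small that $\|d\Psi-d\Psi_0\|\le s_0/2$ on $U$. As $|\Psi|\lesssim1/R$ on $\ca Z_R$, \eqref{eq:expand} gives
\begin{equation}
\label{eq:uniform}
\zeta(Z,Q)\lesssim R^{-k}\qquad\text{for all }Z\text{ and }Q .
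\end{equation}

If $\ell=2$, then $\Psi(\ca Z_R)$ is covered by $O(R^{1/n})$ balls of radius $R^{-1-1/n}$. The same argument gives $\zeta(Z,Q)\lesssim R^{-k-(k-1)/n}$, and $k\ge2$.

Now let $\ell=1$ and $r\ge2$. Here $\deg\gamma_2<\deg\gamma_1=m\le p$. By (N3) and division with remainder, $\gamma_1\ca P_{p-1}+\gamma_2\ca P_{p-1}=\ca P_n$. Hence the linear map $Y\mapsto d\Psi_Z(XY)$ has rank $m+p\ge k+1$ at $Z=0$ and $X=X_0:=(e_1,\dots,e_r)$. Take $U$ so small that one of its minors $\Delta(Z,X)$ of order $k+1$ is bounded away from zero on $U\times\{X_0\}$. Let $\theta(Z,X)$ be the $(k+1)$st singular value of this map. With $X=QP$ as in \eqref{eq:polar}, we have $|\Delta(Z,X)|\lesssim\theta(Z,X)\le\theta(Z,Q)$. Applying Theorem~\ref{thm:remez} to $\Delta(Z,\cdot)$, we obtain
\begin{equation}
\label{eq:rare}
\mathbb P_Q\{\theta(Z,Q)<s\}\lesssim s^{1/(k+1)}\qquad(Z\in U,\ 0<s<1).
\end{equation}

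The number $\bar\zeta_r\vol\ca Z_R$ is the measure of the set of triples $(Z,Q,Y)$ with $Z\in\ca Z_R$ and $Z'=Z+QY\in\ca Z_R$. The involution $(Z,Q,Y)\mapsto(Z',Q,-Y)$ preserves this set and its measure. So the triples with $\theta(Z',Q)<s$ have the same measure as those with $\theta(Z,Q)<s$. By \eqref{eq:uniform} and \eqref{eq:rare}, they contribute $\lesssim s^{1/(k+1)}R^{-k}$ to $\bar\zeta_r$.

For fixed $(Z,Q)$, cover the remaining values of $Y$ by $O(s^{-rp})$ balls centered at such values, with radius a small constant multiple of $s$. On each ball, \eqref{eq:expand} applies with $j=k+1$. These values therefore contribute
\[
\lesssim s^{-rp}\,(Rs)^{-k-1}\,s^{rp-k-1}=(Rs^2)^{-k-1}.
\]
The choice $s=R^{-1/(4k+4)}$ completes the proof.
\end{proof}

We next return to the original coordinates. For a subspace $W\subseteq\R^m$ of dimension $r$, let $\sigma(K,W)$ be the $rp$-dimensional volume of $\{D:\im D\subseteq W,\ K+D\in E_R\}$. Put $\bar\sigma_r=\E\int\sigma(K_R,W)\,dW$, where $dW$ is the rotation invariant probability measure on $r$-dimensional subspaces.

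\begin{lemma}
\label{lem:slices}
For $1\le r<m$, we have $\bar\sigma_r\lesssim R^{r+1-m}$. If $\ell=2$ or $r\ge2$, then $\bar\sigma_r\lesssim R^{r+1-m-c}$ for some $c>0$.
\end{lemma}
\begin{proof}
Fix $K\in E_R$ and write $\Lambda=\Lambda(K)$. Let the columns of $Q$ be an orthonormal basis of $\tilde W=\Lambda^{-1}W$. By \eqref{eq:difference}, the gains $K'\in E_R$ with $\im(K'-K)\subseteq W$ are those with $Z'=Z+QY\in\ca Z_R$. For them, $K'-K=\Lambda Q\,Y\Pi'$, where $\Pi'=\Pi(K')$.

Since $\Pi'^{-1}=\Pi(K)^{-1}-e_1e_1^\top QY$ and $\Pi'e_1=t'e_1$, the differential of $Y\mapsto Y\Pi'$ is
\[
dY\mapsto(I+t'Ye_1e_1^\top Q)\,dY\,\Pi' .
\]
The left factor has determinant $1+t'(QY)_{11}=t'/t$. The Jacobian is thus $(t'/t)^p\,t'^{\,r}\asymp R^r$, and
\[
\sigma(K,W)\asymp[\Lambda Q]^p\,R^r\,\zeta(Z,Q).
\]
The tangent space of the Grassmannian at $\tilde W$ is $\operatorname{Hom}(\tilde W,\R^m/\tilde W)$, so the substitution $W=\Lambda\tilde W$ gives $dW=|\det\Lambda|^r[\Lambda Q]^{-m}\,d\tilde W$. Moreover, $\det\Lambda=t$, and $[\Lambda Q]\lesssim R$ because all singular values of $\Lambda$ but one are bounded. As $p\ge m$, we conclude that $\bar\sigma_r\lesssim R^{2r+p-m}\,\bar\zeta_r$. Now apply Lemma~\ref{lem:sublevel}.
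\end{proof}

To pass from slices to lattice points, fix $\kappa>1$ and let
\[
\ca G_k=\{g\in GL_k(\R):\|g\|\le\kappa,\ \|g^{-1}\|\le\kappa\},\qquad\ca G=\ca G_m\times\ca G_p,
\]
with Lebesgue measure. The next lemma is a local, one-sided form of the mean value formulas in~\cite{Rogers}. We include a proof, which also covers $r=p$.

\begin{lemma}
\label{lem:rogers}
For $1\le r\le p$ and every Borel set $\ca Y\subseteq\R^{r\times p}$,
\[
\int_{\ca G_p}\#\{D\in\Z^{r\times p}:\operatorname{rank}D=r,\ Dg\in\ca Y\}\,dg\le c(\kappa,p)\vol\ca Y .
\]
\end{lemma}
\begin{proof}
For fixed $D$, the image of the measure $dg$ under $g\mapsto Dg$ has density $\lesssim[D]^{-p}$ and is carried by $D\ca G_p$. We bound the sum of these densities at a point $Y$ of rank $r$. If $Y\in D\ca G_p$, then $[D]\gtrsim[Y]$, and the columns of $D$ lie in the ellipsoid $\ca E=\{Yx:|x|\le\kappa\}\subset\R^r$, of volume $\asymp[Y]$.

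If there is any such $D$, then $\ca E$ contains $r$ independent integer vectors. The parallelepiped that they span lies in $r\ca E$ and contains a fundamental domain for $\Z^r$. The translates of this domain by the points of $\ca E\cap\Z^r$ are disjoint subsets of $(r+1)\ca E$, so $\#(\ca E\cap\Z^r)\lesssim[Y]$. Hence there are $\lesssim[Y]^p$ such matrices $D$, and the sum is bounded.
\end{proof}

Let $\mathbb T=\R^{m\times p}/\Z^{m\times p}$. For $g=(g_1,g_2)\in\ca G$, the image of $g_1^{-1}K_Rg_2^{-1}$ in $\mathbb T$ has the probability density
\[
\nu_R(g,\Theta)=|\det g_1|^p\,|\det g_2|^m\sum_{K\in\Z^{m\times p}}f_R\big(g_1(K+\Theta)g_2\big).
\]

\begin{lemma}
\label{lem:second}
For every $\alpha>0$ there are sets $\ca G(R)\subseteq\ca G$, with $\vol(\ca G\setminus\ca G(R))\le\alpha$, such that $\int_{\ca G(R)}\int_{\mathbb T}\nu_R^2\,d\Theta\,dg$ is bounded as $R\to\infty$.
\end{lemma}
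\begin{proof}
Let $N_R(g)=\#\{D\in\Z^{m\times p}:K_R+g_1Dg_2\in E_R\}$. By \eqref{eq:unit},
\[
\int_{\mathbb T}\nu_R^2\,d\Theta=\E\,\nu_R(g,g_1^{-1}K_Rg_2^{-1})\lesssim\E N_R(g).
\]
Sort the nonzero matrices $D$ by their column space $W$, of dimension $r$. Then $D=P_WD'$ with $D'\in\Z^{r\times p}$ of rank $r$. By Lemma~\ref{lem:rogers}, the integral over $g_2$ of the number of such $D$ is
\[
\lesssim\vol\{Y:K_R+g_1P_WY\in E_R\}\asymp H(W)^{-p}\,\sigma(K_R,g_1W).
\]
For $r=m$, the right side is $\vol E_R\asymp1$. For $r<m$, the subspace $g_1W$ is uniformly distributed, because $\ca G_m$ is rotation invariant. Only subspaces with $H(W)\lesssim R^m$ occur, since $\|D\|\lesssim R$. By Theorem~\ref{thm:schmidt}, the sum $s_R$ of $H(W)^{-p}$ over these subspaces is $O(1)$ if $m<p$, and $O(\log R)$ if $m=p$. Therefore
\[
\int_{\ca G}\E N_R(g)\,dg\lesssim1+s_R\sum_{r=1}^{m-1}\bar\sigma_r .
\]
By Lemma~\ref{lem:slices}, every $\bar\sigma_r$ is bounded, and it decays as a power of $R$ unless $m=2$ and $\ell=1$. So we may take $\ca G(R)=\ca G$, except when $m=p=2$ and $\ell=1$.

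In that case $mp=n+1$, so there is no coordinate $\eta$, and $\|Z\|\lesssim1/R$ on $\ca Z_R$. On $E_R$ we then have $K_{11}=O(R)$, $K_{12},K_{21}=O(1)$ and $K_{22}=O(1/R)$. With $d_R=\operatorname{diag}(R^{-1/2},R^{1/2})$, every $D$ counted by $N_R(g)$ satisfies
\begin{equation}
\label{eq:box}
\|(d_Rg_1)\,D\,(d_Rg_2^\top)^\top\|\lesssim1 .
\end{equation}
Let $\ca G(R)$ consist of those $g$ for which neither $d_Rg_1\Z^2$ nor $d_Rg_2^\top\Z^2$ has a nonzero vector shorter than $s$. By Lemma~\ref{lem:rogers} with $r=1$, its complement has measure $\lesssim s^2$, which is at most $\alpha$ for small $s$. For $g\in\ca G(R)$, both lattices have covolume $\asymp1$. Their reduced bases, and the inverses of these bases, are thus bounded in terms of $s$ and $\kappa$. Passing to reduced bases permutes $\Z^{2\times2}$, so the number of solutions of \eqref{eq:box} is bounded independently of $R$.
\end{proof}

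\begin{lemma}
\label{lem:equi}
For every nonzero $\Xi\in\Z^{m\times p}$, the Fourier coefficient $\hat\nu_R(g,\Xi)$ of $\nu_R(g,\cdot)$ satisfies $\int_{\ca G}|\hat\nu_R(g,\Xi)|\,dg\to0$ as $R\to\infty$.
\end{lemma}
\begin{proof}
Expanding $Z(\tilde q/t,\eta)$ in powers of $1/t$ gives, uniformly in \eqref{eq:parameters},
\[
K_R=t\,u_\eta v_\eta^\top+K_*(\tilde q,\eta)+O(1/t),
\]
where $u_\eta,v_\eta$ are the nonzero vectors $u,v$ belonging to $Z(0,\eta)$. Put $\omega(g,\eta)=\langle\Xi,g_1^{-1}u_\eta v_\eta^\top g_2^{-1}\rangle$. Averaging over $t$ first, we get
\[
|\hat\nu_R(g,\Xi)|=\Big|\E\,e^{-2\pi i\langle\Xi,\,g_1^{-1}K_Rg_2^{-1}\rangle}\Big|\le\E\min\Big\{1,\frac1{R\,|\omega(g,\eta)|}\Big\}+O(1/R).
\]
For each $\eta$, $\omega(\cdot,\eta)$ is a nonzero rational function of $g$, so it vanishes only on a null set. The lemma follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
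Let $R$ run through the powers of $2$, and fix $\alpha>0$. By Lemma~\ref{lem:second}, the functions $\varphi_R=\mathbf 1_{\ca G(R)}\,(\nu_R-1)$ are bounded in $L^2(\ca G\times\mathbb T)$. Consider their inner products with $\psi(g)e^{2\pi i\langle\Xi,\Theta\rangle}$, for bounded $\psi$. These vanish if $\Xi=0$, and tend to zero otherwise by Lemma~\ref{lem:equi}. Such functions span a dense subspace, so $\varphi_R\to0$ weakly.

Given $R_0$, let $\ca F$ be the set of $(g,\Theta)\in\ca G\times\mathbb T$ for which $g_1(\Z^{m\times p}+\Theta)g_2$ misses $E_R$ for every $R\ge R_0$. For these $R$, we have $\nu_R=0$ on $\ca F$, and hence
\[
\vol\ca F-\alpha\le-\int_{\ca F}\varphi_R\longrightarrow0 .
\]
So $\ca F$ is null. Let $R_0$ and $\kappa$ tend to infinity and put $F=g_1\Theta g_2$. We conclude that for a.e.\ $h\in G$, the set $h(\Z^{m\times p})$ meets $E_R$ for infinitely many $R$.

If $h(K)\in E_R$ with $R$ large, then $|\chi_{\Sigma h}(K)-q|\le\epsilon R^{-(\ell-1)/n}$, and $\|K\|\asymp R$ with constants depending only on $h$ and $U$. Letting $\epsilon\to0$ along a sequence proves \eqref{eq:liminf}.
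\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (c)]
Suppose first that $n,m,p\ge2$. If $n\le m+p-2$, set some rows and columns of $K$ to zero, so as to reduce to $m+p=n+2$ with $m,p\ge2$. Transposing if necessary, we may assume that $m\le p$ and $\ell\in\{1,2\}$. The conclusion of Proposition~\ref{prop:dense} passes to equivalent plants, so it holds for a.e.\ $\Sigma$ by Lemma~\ref{lem:normal}. By Observation~\ref{obs:fubini}, for each $q$, a.e.\ plant satisfies \eqref{eq:liminf} with $h$ the identity. This proves (c). Taking a countable dense set of targets $q$ gives the density in (a).

In the remaining cases of (a), one of $n,m,p$ equals $1$. Then $\max\{m,p\}>n$, say $p>n$. For a.e.\ plant, $(A,Be_1)$ is controllable and, by Kronecker's theorem, the integer combinations of the rows of $C$ are dense in $\R^{1\times n}$. Density follows from single-input pole placement.

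Finally, the Schur stable polynomials form a nonempty open set, so $\ca S$ contains infinitely many integer gains for a.e.\ plant. By Observation~\ref{obs:miss}, $\vol\ca S=\infty$ for a.e.\ plant.
\end{proof}

\subsection{Integer State-Feedback Gains}
For state feedback the pole placement map has symmetries, which are visible in the Brunovsky form. They allow us to replace ``almost every'' by an explicit hypothesis.

\begin{theorem}
\label{thm:state}
Let $2\le m\le n$. If the entries of $A$ and $B$ are algebraically independent over $\Q$, then $\{\det(zI-A+BK):K\in\Z^{m\times n}\}$ is dense in $\ca M_n$.
\end{theorem}
\begin{proof}
The pair is controllable and $B$ has rank $m$. Let $(A^\flat,B^\flat)$ be its Brunovsky form~\cite{Brunovsky}, with blocks of sizes $k_1\ge\dots\ge k_m\ge1$, and let $\chi^\flat(K)=\det(zI-A^\flat+B^\flat K)$. With $p=n$, the orbit map
\[
\pi(h)=\big(g_2(A^\flat-B^\flat F)g_2^{-1},\;g_2B^\flat g_1\big),\qquad h\in G,
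\]
is defined over $\Q$ and has $(A,B)$ in its image. The pole placement map of the pair $\pi(h)$ is $\chi^\flat\circ h$.

We claim that some $h\in\pi^{-1}(A,B)$ has algebraically independent entries. A semialgebraic set defined over $\Q$ that contains $(A,B)$ has nonempty interior. This applies to the image of $\pi$, so $\pi$, which has constant rank, is a submersion. Let $f$ be a nonzero polynomial on $G$ with rational coefficients. The pairs whose fiber meets $\{f=0\}$ in a set of full dimension form a semialgebraic set defined over $\Q$. It has empty interior, as $\dim\{f=0\}<\dim G$, and so it does not contain $(A,B)$. Thus $\{f=0\}$ is null in $\pi^{-1}(A,B)$. There are countably many $f$, and the claim follows. Fix such an $h$.

Let $N$ be the $n\times n$ matrix that copies the last $k_2$ coordinates of the first Brunovsky block into the second block and is zero otherwise. Let $N'=e_2e_1^\top\in\R^{m\times m}$. Both are nonzero and nilpotent, with $NA^\flat=A^\flat N$ and $NB^\flat=B^\flat N'$. Hence $\chi^\flat$ is invariant under the unipotent group $w^\flat_s(K)=e^{sN'}Ke^{-sN}$. This group lies in the normal subgroup
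\[
G^1=\{\det g_1=\det g_2=1\}\cong(SL_m(\R)\times SL_n(\R))\ltimes\R^{m\times n}
\]
of $G$, in which the integer points $\Gamma$ form a lattice. The pole placement map $\chi=\chi^\flat\circ h$ of $(A,B)$ is invariant under $w_s=h^{-1}w^\flat_sh$.

Let $L$ be as in Theorem~\ref{thm:ratner}, and let $\xi$ be the generator of $w_s^\flat$. If $L\ne G^1$, then a nonzero rational linear form on the Lie algebra of $G^1$ annihilates $\operatorname{Ad}(h^{-1})\xi$. By algebraic independence, it annihilates all of $\operatorname{Ad}(G)\xi$. The span of $\operatorname{Ad}(G)\xi$ is an ideal whose projections to $\mathfrak{sl}_m$ and to $\mathfrak{sl}_n$ are both nonzero. It therefore projects onto $\mathfrak{sl}_m\oplus\mathfrak{sl}_n$, and taking brackets with translations shows that it contains all translations. So it is the whole Lie algebra, a contradiction. Thus $\{w_s\}\Gamma$ is dense in $G^1$.

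Let $\Omega\subseteq\ca M_n$ be open and nonempty. The set $\{h'\in G^1:\chi(h'(0))\in\Omega\}$ is open, and it is nonempty by controllability. It therefore contains some $w_sh_0$ with $h_0\in\Gamma$. The integer gain $K=h_0(0)$ satisfies $\chi(K)=\chi(w_s(K))\in\Omega$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We have shown that, for almost every plant, the single inequality $n<\min\{m+p,mp\}$ decides whether the Schur stabilizing set has infinite volume and whether integer gains place the poles to arbitrary accuracy. It also decides whether a fixed grid of gains stabilizes almost every discrete-time plant. For $m+p\le n<mp$, integer gains still stabilize a generic plant in continuous time, which adds an arithmetic distinction to the differences between the two settings discussed in~\cite{BMM}.

These are existence results. The gains may be large, and we make no claim about their robustness to errors in the plant. The optimal exponent in Theorem~\ref{thm:main}(c), and an exact description of the exceptional plants, remain to be determined.

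\end{document}
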